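# The Approximation Threshold of Data-Driven Robust Optimization with Known Marginals and Piecewise Quadratic Costs

Claude

*Autonomous unpublished manuscript*

Gao and Kleywegt proposed hedging against all distributions that have prescribed marginals and a copula close to a nominal one in Wasserstein distance. We determine how accurately the data-driven form of this model can be solved in polynomial time when the cost is a maximum of nonnegative convex quadratic functions. The marginals and the nominal copula are the empirical ones of $N$ observations, the radius $\rho$ is measured per coordinate, and the dimension is unrestricted. For the 1-Wasserstein distance with the $\ell_1$ metric on ranks, the best possible approximation ratio is $(\frac12+o(1))\ln(N+1/\rho)$, unless P = NP. More precisely, for every fixed $N$, $\rho$ and integer Wasserstein order, an explicit semidefinite relaxation has the best worst-case ratio of any polynomial-time bound. The upper estimate comes from rounding with a truncated Student copula with two degrees of freedom, which preserves the marginals and the transport budget exactly. The lower estimate comes from a reduction that turns any gap of the relaxation into NP-hardness. The same threshold limits the computation of robust decisions.

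*Key words:* distributionally robust optimization; copula; Wasserstein distance; semidefinite programming; hardness of approximation

## 1. Introduction

Tracking a benchmark, fitting a linear model and regulating a linear system all lead to costs that are quadratic in many dependent random inputs. A modest sample may describe each input well and still say little about their dependence. For this situation, Gao and Kleywegt (2017) proposed the model

$$\min_{x\in X}\ \sup_{\mathcal C}\Big\{\mathbb E[\Psi(x,\xi)]:\ \xi\text{ has marginals }F_1,\dots,F_K\text{ and copula }\mathcal C,\ \ W_p(\mathcal C,\mathcal C^0)\le\rho\Big\}.\tag{1}$$

In its data-driven form, the $F_k$ and $\mathcal C^0$ are the empirical marginals and empirical copula of $N$ observations. The model is intended for high dimensions, including $K>N$.

Their Corollary 1 reduces the inner problem to a linear program of polynomial size when the transport cost is separable and $\Psi$ is a maximum of affine functions. For quadratic costs the inner problem is NP-hard, so in practice it must be replaced by a computable upper bound. This adds conservatism to a model designed to reduce it, and leads to the question of this paper:

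> How much conservatism is unavoidable when both the marginals and the joint data must be used in polynomial time?

Sections 1.1 and 1.2 review what is known for each constraint separately. Section 1.3 explains how we treat them together.

### 1.1. Wasserstein Balls without Marginal Constraints

Consider a Euclidean 2-Wasserstein ball around an empirical distribution, with unrestricted support. The worst-case expectation of a piecewise quadratic cost is then exactly the value of a semidefinite program (Kuhn et al. 2019). Dizon et al. (2026) give convergent semidefinite hierarchies for piecewise polynomial costs. The exact reformulation relies on the dual subproblem being an unconstrained quadratic maximization. Marginal constraints add an unknown function of each coordinate to that subproblem, so the argument no longer applies.

### 1.2. Known Marginals without Joint Data

For large $\rho$, only the marginal constraints remain. Exact optimization is hard in several such settings (Pitowsky 1991, Chen et al. 2022). Altschuler and Boix-Adserà (2021) prove hardness for pairwise costs, including hardness of high-accuracy approximation. Constant factors are available for monotone submodular costs (Agrawal et al. 2012). For convex quadratic costs, the closest sharp result that we know is the following.

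**Example 1 (Two observations).** Let each $F_k$ be uniform on $\{-1,1\}$, let the Wasserstein constraint be inactive, and let $\Psi(\xi)=\xi^\top A\xi$ with $A\succeq0$. An equal mixture of any sign vector and its negative has the required marginals. Hence the worst-case value is $\max_{\xi\in\{-1,1\}^K}\xi^\top A\xi$. Nesterov (1998) approximates this within $\pi/2$, and Briët et al. (2017) prove that any smaller factor is NP-hard.

Results of this type extend to other convex bodies (Guruswami et al. 2016, Bhattiprolu et al. 2021). They optimize over a single vector, whereas (1) optimizes over a distribution with exact marginals and a shared transport budget. Which covariance matrices are compatible with given marginals is itself a delicate question, even for uniform marginals (Wang et al. 2019, Wang and Zhang 2026).

### 1.3. Our Approach: Conditional Covariances and a Student Copula

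We condition on the observation from which mass is transported and on the active piece of the cost. We keep every conditional marginal exactly, and allow any positive semidefinite conditional covariance matrix with the correct diagonal. To recover a distribution, we join the conditional marginals by a copula. The choice of that copula matters.

**Example 2 (Rare events).** The classical analysis of Gaussian rounding keeps only the part of a variable that is linear in the underlying Gaussian (Rietz 1974, Nesterov 1998). For an indicator of probability $1/N$, this part carries a fraction of order $(\ln N)/N$ of the variance.

Now let $Y_0$ be a Student variable with two degrees of freedom, divided by $\sqrt2$. For every $u\in(0,1)$, its expectation restricted to its upper tail of probability $u$ is $\sqrt{u(1-u)}$. This is exactly the standard deviation of the indicator of that tail, so $Y_0$ serves all probability levels equally well. Its variance is infinite, but a truncation that serves the levels in $[1/N,1-1/N]$ has variance $\frac12\ln N+O(1)$.

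### 1.4. Our contributions

All results concern the data-driven model of Section 2.1, with a maximum of nonnegative convex quadratics as the cost.

1. For every fixed sample size, radius and integer order $p$, we prove that our relaxation has the optimal worst-case ratio among polynomial-time algorithms, unless P = NP (Theorem 1).
2. For $p=1$, we show that this ratio is $(\frac12+o(1))\ln(N+1/\rho)$, uniformly over all radii and with no dependence on the dimension. For each $p>1$ it has order $\ln(N+\rho^{-p})$, and the leading constant is again $\frac12$ when $\rho^p\ge1/N$ (Theorem 2).
3. We transfer these bounds to robust decisions, and show that the dependence on $N$ disappears when the marginal constraints are removed (Section 4).

The principle that a semidefinite gap can be converted into hardness is due to Raghavendra (2008), who used Unique Games and treated constraint satisfaction problems. Our reduction uses the subspace construction and normal approximation method of Guruswami et al. (2016) and Briët et al. (2017). What we add is a way to enforce all marginals and the transport budget in both directions of the reduction.

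## 2. The Data-Driven Model and Its Semidefinite Relaxation

Section 2.1 specifies the inner problem of (1), and Section 2.2 defines its relaxation. We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $D_t$ for the diagonal matrix with diagonal $t$.

### 2.1. Empirical Marginals and the Copula Ball

Fix integers $N\ge2$ and $p\ge1$ and a rational $\rho>0$. Let $\mathbb G=\{1/N,2/N,\dots,1\}$. An *instance* consists of the following rational data, with $K$ and $M$ arbitrary.

- Nondecreasing, nonconstant functions $q_k:\mathbb G\to\mathbb R$, $k\in[K]$, which list the sorted observations.[1] We put $q(u)=(q_1(u_1),\dots,q_K(u_K))$.
- Rank vectors $\hat u^1,\dots,\hat u^N\in\mathbb G^K$ such that $(\hat u_k^i)_{i\in[N]}$ is a permutation of $\mathbb G$ for each $k$. Their empirical distribution is $\mathcal C^0$.
- A cost $\Psi=\max_{m\in[M]}\Psi_m$, where each $\Psi_m$ is a quadratic polynomial that is nonnegative on $\mathbb R^K$. Its quadratic part is $\xi^\top A_m\xi$, with $A_m\succeq0$.

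We use the metric $\mathsf d$ given by $\mathsf d^p(u,u')=\frac1K\sum_k|u_k-u'_k|^p$.[2] Call a random pair $(I,U)$ *feasible* if $I$ is uniform on $[N]$, each $U_k$ is uniform on $\mathbb G$, and $\mathbb E\,\mathsf d^p(U,\hat u^I)\le\rho^p$. The inner problem of (1) is

$$v_P:=\max\big\{\mathbb E\,\Psi(q(U)):\ (I,U)\text{ feasible}\big\}.\tag{2}$$

An algorithm has *ratio* $\alpha'$ if, on every instance, it returns a number in $[v_P,\alpha'v_P]$.

### 2.2. The Relaxation

A *scenario* is a pair $s=(i,m)\in[N]\times[M]$. Assign to it a weight $w_s\ge0$ and distributions $\lambda_{1s},\dots,\lambda_{Ks}$ on $\mathbb G$, subject to

$$\begin{gathered}\sum_m w_{(i,m)}=\frac1N\quad\forall i,\qquad \sum_s w_s\lambda_{ks}(u)=\frac1N\quad\forall k,u,\\ \frac1K\sum_{s=(i,m)}\sum_{k,u}w_s\lambda_{ks}(u)\,|u-\hat u^i_k|^p\le\rho^p.\end{gathered}\tag{3}$$

Suppose that we draw $s=(i,m)$ with probability $w_s$, set $I=i$, and draw $U$ from *any* coupling of $\lambda_{1s},\dots,\lambda_{Ks}$. By (3), the resulting pair is feasible.

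Let $\mu_{ks}$ and $\tau_{ks}$ be the mean and standard deviation of $q_k$ under $\lambda_{ks}$, and let $\mu_s,\tau_s$ be the corresponding vectors. The identity

$$\mathbb E\Psi_m(\xi)=\Psi_m(\mathbb E\xi)+\langle A_m,\operatorname{Cov}\xi\rangle\tag{4}$$

suggests the relaxation

$$v_S:=\max\Big\{\sum_{s=(i,m)}w_s\big[\Psi_m(\mu_s)+\langle A_m,\Sigma_s\rangle\big]:\ (3),\ \ \Sigma_s\succeq0,\ \ (\Sigma_s)_{kk}=\tau_{ks}^2\Big\}.\tag{5}$$

**Proposition 1.** *We have $v_P\le v_S$. Problem (5) is a semidefinite program with $NM$ matrix blocks of order $K+1$. A number in $[v_S,(1+\varepsilon)v_S]$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. Moreover, values arbitrarily close to $v_S$ are attained by solutions in which every $\lambda_{ks}(u)$ is positive and rational.*

**Definition 1 (Relaxation gap).** Let $\alpha=\alpha(N,\rho,p)$ be the supremum of $v_S/v_P$ over all instances with these three parameters and $v_P>0$.

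## 3. The Approximation Threshold

**Theorem 1 (Optimality of the relaxation).** *Fix $N$, $\rho$ and $p$, and consider the instances of Section 2.1. For every $\alpha'>\alpha$ there is a polynomial-time algorithm with ratio $\alpha'$. For every $\alpha'<\alpha$ there is none, unless* P = NP.

**Theorem 2 (Value of the threshold).** *Put $n=N+\rho^{-p}$. There is an absolute constant $c$ such that*

$$\max\Big\{\tfrac12\ln N-1,\ \frac{\ln n}{4p+13}\Big\}\ \le\ \alpha\ \le\ \tfrac12\ln n+\tfrac12\ln\ln n+c .$$

*If $p=1$, then also*

$$\alpha\ \ge\ \tfrac12\ln n-\ln\ln n-c .$$

*The lower bounds, and the corresponding hardness, hold already for a single quadratic ($M=1$).*

The proof has three parts. Section 3.1 rounds a solution of (5) to feasible distributions. Section 3.2 gives two families of instances on which the relaxation loses a logarithmic factor. These have rank-one costs, so one might hope to repair the relaxation with extra inequalities. Section 3.3 rules this out by converting any gap into an NP-hard gap. Proposition 1 and Lemmas 1 and 3 are proved in the Appendix.

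### 3.1. Rounding with a Truncated Student Copula

Let $g$ be standard normal, and let $R>0$ be independent of $g$ and square integrable. The variable $Y=Rg$ has a continuous distribution function $F_Y$. Define

$$\kappa_R(u):=\mathbb E\big[Y\mathbb 1\{F_Y(Y)>u\}\big]\ge0,\qquad f(u):=\sqrt{u(1-u)}.$$

**Lemma 1 (Truncation).** *For each $\delta\in(0,\frac12]$ there is an $R$ with $\mathbb ER^2\le\Lambda:=\frac12\ln(1/\delta)+4$ and $\kappa_R\ge f$ on $[\delta,1-\delta]$.*

For a distribution $\lambda_k$ on $\mathbb G$, put

$$\Delta_{kj}=q_k\big(\tfrac{j+1}N\big)-q_k\big(\tfrac jN\big),\qquad P_{kj}=\sum_{u\le j/N}\lambda_k(u),\qquad \gamma_k=\sum_{j<N}\Delta_{kj}\,\kappa_R(P_{kj}).$$

**Lemma 2 (Covariance retained by rounding).** *Let $\Gamma$ be a correlation matrix and let $0\le t_k\le\gamma_k$. There is a coupling $U$ of $\lambda_1,\dots,\lambda_K$ with*

$$\operatorname{Cov}q(U)\succeq D_t\Gamma D_t/\mathbb ER^2.$$

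*Proof of Lemma 2.* Put $b_k=t_k/\gamma_k$, with $b_k=0$ if $\gamma_k=0$. Then $\Gamma'=D_b\Gamma D_b+\mathrm{Id}-D_b^2$ is a correlation matrix. Let $G\sim\mathcal N(0,\Gamma')$ be independent of $R$, and set $Z=RG$. Let $U_k$ be the $\lambda_k$-quantile of level $F_Y(Z_k)$, so that $U_k\sim\lambda_k$. The vector $\xi=q(U)$ satisfies

$$\xi_k=q_k(1/N)+\sum_{j<N}\Delta_{kj}\mathbb 1\{F_Y(Z_k)>P_{kj}\}.\tag{6}$$

Hence $\mathbb E[\xi_kZ_k]=\gamma_k$. Since $\mathbb E[Z_l\mid R,Z_k]=\Gamma'_{kl}Z_k$, we get $\mathbb E[\xi Z^\top]=D_\gamma\Gamma'$. Also $\operatorname{Cov}Z=(\mathbb ER^2)\Gamma'$. Thus $\xi-D_\gamma Z/\mathbb ER^2$ is uncorrelated with $Z$, and

$$\operatorname{Cov}\xi\succeq D_\gamma\Gamma'D_\gamma/\mathbb ER^2\succeq D_t\Gamma D_t/\mathbb ER^2.\qquad\square$$

The conditional marginals in (5) can have arbitrarily small probabilities, which Lemma 1 does not cover. The next lemma lets us bound their contribution by a multiple of $v_P$.

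**Lemma 3 (Every point can receive mass).** $\max_{u\in\mathbb G^K}\Psi(q(u))\le2n\,v_P$.

*Proof of the upper bound in Theorem 2.* Take an optimal solution of (5), and write $\Sigma_s=D_{\tau_s}\Gamma_sD_{\tau_s}$ with $\Gamma_s$ a correlation matrix. For $s=(i,m)$, define a seminorm on $\mathbb R^K$ by

$$\|t\|_s^2=\langle A_m,D_t\Gamma_sD_t\rangle=\|A_m^{1/2}D_t\Gamma_s^{1/2}\|_F^2.$$

Take $R$ from Lemma 1, and let $\gamma_{ks}$ be the quantity $\gamma_k$ for the marginal $\lambda_{ks}$. Put $r_k=q_k(1)-q_k(1/N)$. The indicators in (6) have standard deviations $f(P_{kj})$, and $f\le\kappa_R+\sqrt\delta$ on $[0,1]$. Therefore $\tau_{ks}\le\gamma_{ks}+\sqrt\delta\,r_k$, and we may write

$$\tau_s=t_s+t'_s,\qquad 0\le t_{ks}\le\gamma_{ks},\qquad 0\le t'_{ks}\le\sqrt\delta\,r_k.$$

Apply Lemma 2 to $t_s$ in every scenario. The resulting pair is feasible. By (4), $\Psi_m\ge0$ and $\Lambda\ge1$,

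$$\sum_sw_s\big[\Psi_m(\mu_s)+\|t_s\|_s^2\big]\le\Lambda v_P.\tag{7}$$

For the remainder, apply Lemma 2 with $R=1$ and all marginals uniform on the two points $1/N$ and $1$. Then $\gamma_k=r_k/\sqrt{2\pi}$, so $t=t'_s/\sqrt{2\pi\delta}$ is admissible. By (4) and Lemma 3,

$$\|t'_s\|_s^2\le2\pi\delta\max_u\Psi(q(u))\le4\pi n\delta\,v_P.\tag{8}$$

Minkowski's inequality, (7) and (8) give

$$v_S\le\Big(\sqrt{\tfrac12\ln(1/\delta)+4}+\sqrt{4\pi n\delta}\Big)^2v_P.\tag{9}$$

Choose $\delta=1/(n\ln(en))$. Then $\Lambda=\frac12\ln n+\frac12\ln\ln n+O(1)$, and the other two terms of the expanded square are bounded by absolute constants. $\square$

### 3.2. Instances with a Logarithmic Gap

The first family exploits the marginal constraints.

**Lemma 4.** $\alpha\ge\frac12\ln N-1$.

*Proof of Lemma 4.* Put $z_j=N\big[f(\frac{j-1}N)-f(\frac jN)\big]$ for $j\in[N]$. These numbers sum to zero, and they increase because $f$ is concave. Let $b_k=z_{k+1}-z_k$ and $B=\frac1N\sum_jz_j^2$. For $k<N$ take $q_k(u)=\mathbb 1\{u>k/N\}$, and let[3]

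$$\Psi(\xi)=\Big(\sum_{k<N}b_k\big(\xi_k-1+k/N\big)\Big)^2 .$$

Add coordinates that do not enter $\Psi$ until $(N-1)/K\le\rho^p$. The ranks are arbitrary.

Since $b_k\ge0$ and the comonotone coupling maximizes each covariance, $v_P$ is at most the value of that coupling. When all ranks equal $j/N$, the sum inside the square equals $z_j$. Hence $v_P\le B$.

In (5), take $\lambda_{ks}$ uniform for $k<N$, leave the other coordinates at their observed ranks, and set $\Sigma_s=\tau_s\tau_s^\top$. Summation by parts gives

$$v_S\ge\Big(\sum_{k<N}b_kf(k/N)\Big)^2=B^2.$$

Thus $\alpha\ge B$. For $j\le N/2$ we have $|z_j|\ge f'(u)\ge0$ on $[j/N,1/2]$, and $z_{N+1-j}=-z_j$. Since $f'(u)^2=\frac1{4u(1-u)}-1$,

$$B\ge2\int_{1/N}^{1/2}f'(u)^2\,du=\tfrac12\ln(N-1)-1+\tfrac2N\ge\tfrac12\ln N-1.\qquad\square$$

The second family exploits the transport budget. All its coordinates have the same marginal and the same ranks.

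**Lemma 5.** *Let $q_0:\mathbb G\to[0,1]$ be nondecreasing, with $|q_0(u)-q_0(u')|\le\chi|u-u'|^p$ for all $u,u'$. Let $\varepsilon\in(0,1)$. Suppose that a nonempty set $\mathcal I\subset\mathbb G$ is partitioned into pairs $\{u,u^*\}$ with*

$$d_u:=|q_0(u)-q_0(u^*)|=\chi|u-u^*|^p\ge1-\varepsilon .$$

*Put $\bar d=\frac1N\sum_{u\in\mathcal I}d_u$ and $\theta=\chi\rho^p$. Then $\alpha\ge\frac12(1-\varepsilon)^2\ln(\varepsilon\bar d/\theta)$.*

The proof uses weights of order $k^{-1/2}$, a familiar source of logarithmic gaps between real and discrete vectors (Bilu and Linial 2006, Bhaskara et al. 2012).

*Proof of Lemma 5.* Let $J=\lfloor\varepsilon\bar d/\theta\rfloor$. We may assume $J\ge1$. Put $c_k=\sqrt k-\sqrt{k-1}$ and $B=\sum_{k\le J}c_k^2$. Since $c_1=1$ and $c_k^2\ge1/(4k)$, we have $B\ge\max\{1,\frac14\ln(J+1)\}$. Take $K=2J$, $q_k=q_0$, $\hat u^i_k=i/N$, and

$$\Psi(\xi)=\Big(\sum_{k\le J}c_k(\xi_k-\xi_{J+k})\Big)^2.$$

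Any $j$ of the numbers $c_k$ sum to at most $\sqrt j$. So for $y\in[0,1]^J$,

$$\sum_kc_ky_k\le\int_0^1\sqrt{\#\{k:y_k>t\}}\,dt\le\Big(\sum_ky_k\Big)^{1/2}.$$

For a feasible pair and $\xi=q(U)$, it follows that

$$\Psi(\xi)\le\sum_{k\le J}|\xi_k-\xi_{J+k}|\le\sum_{k\le2J}|\xi_k-q_0(I/N)|\le\chi\sum_{k\le2J}|U_k-\hat u^I_k|^p.$$

Hence $v_P\le2J\theta$.

We now build a solution of (5). Put $b_k=\theta Jc_k^2/(\bar dB)\le\varepsilon$. For an observation of rank $u\in\mathcal I$, give coordinates $k$ and $J+k$ the marginal with mass $b_k$ at $u^*$ and mass $1-b_k$ at $u$. Leave the other observations unchanged. The exchanges within each pair balance, so the marginals remain uniform. The transport cost is $\frac{\bar d}{\chi J}\sum_kb_k=\rho^p$.

Let $\Sigma_s$ have rank one, with correlation $+1$ within each half of the coordinates and $-1$ between the halves. Then

$$v_S\ge\frac1N\sum_{u\in\mathcal I}d_u^2\Big(2\sum_kc_k\sqrt{b_k(1-b_k)}\Big)^2\ge4(1-\varepsilon)^2BJ\theta .$$

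Thus $\alpha\ge2(1-\varepsilon)^2B\ge\frac12(1-\varepsilon)^2\ln(J+1)$. $\square$

*Proof of the lower bounds in Theorem 2.* For general $p$, apply Lemma 5 with $q_0(u)=\mathbb 1\{u=1\}$, $\chi=N^p$, $\mathcal I=\{1-1/N,1\}$ and $\varepsilon=\frac12$. This gives

$$\ln\rho^{-p}\le8\alpha+(p+1)\ln N.$$

Lemma 4 and $\alpha\ge1$ give $\ln N\le4\alpha$. Since $n\le2\max\{N,\rho^{-p}\}$, we obtain $\ln n\le(4p+13)\alpha$.

For $p=1$, take $q_0(u)=(Nu-1)/(N-1)$ and $\chi=N/(N-1)\le2$. For $\varepsilon\le\frac12$, pair $j/N$ with $(N+1-j)/N$ whenever $j\le1+\varepsilon(N-1)/2$. Then $d_u\ge1-\varepsilon$ and $|\mathcal I|\ge\varepsilon N/2$, so $\bar d\ge\varepsilon/4$. Lemma 5 yields

$$\alpha\ge\tfrac12(1-\varepsilon)^2\ln\frac{\varepsilon^2}{8\rho}.$$

If $\rho\le e^{-2}$, the choice $\varepsilon=1/\ln(1/\rho)$ gives $\alpha\ge\frac12\ln(1/\rho)-\ln\ln(1/\rho)-3$. This proves the claim when $1/\rho\ge\max\{N,e^2\}$. If $N\ge1/\rho$, use Lemma 4. In the remaining case $n$ is bounded. $\square$

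### 3.3. From a Relaxation Gap to NP-Hardness

**Proposition 2 (Reduction).** *Fix an instance, with values $v_P$ and $v_S$, and fix $\varepsilon>0$. There is a polynomial-time map from 3-CNF formulas to instances with the same $N,\rho,p,M$, whose value $v'_P$ satisfies*

$$v'_P\ge v_S-\varepsilon\ \text{ if the formula is satisfiable},\qquad v'_P\le v_P+\varepsilon\ \text{ otherwise}.$$

*The new coordinates are equally many copies of each original coordinate, with its marginal and its ranks.*

We use two published results. Below, $\mathbb E_v$ and $\mathbb E_\omega$ denote uniform averages over finite sets.

**Subspace Theorem** (Briët et al. 2017, following Guruswami et al. 2016).[4] *For each $\eta'>0$ there are an integer $n_0$ and a polynomial-time map from 3-CNF formulas to a finite set $V$ and a subspace $H\subset(\mathbb R^{n_0})^V$, given by integer equations, with these properties.*

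*(i) If the formula is satisfiable, there is a map $\ell:V\to[n_0]$ such that the family of standard basis vectors $(e_{\ell(v)})_{v\in V}$ lies in $H$.*

*(ii) Otherwise, $\mathbb E_v\|a_v\|_\infty\le\eta'(\mathbb E_v|a_v|^2)^{1/2}$ for every $a\in H$.*

**Mean Central Limit Theorem** (Goldstein 2010). *Let $X_j$ be finitely many independent centered variables whose sum has variance $\sigma^2>0$. The 1-Wasserstein distance between the law of the sum and $\mathcal N(0,\sigma^2)$ is at most $\sum_j\mathbb E|X_j|^3/\sigma^2$. In particular, it is at most $\max_j\|X_j\|_\infty$.*

The last bound holds trivially when $\sigma=0$.

*Proof of Proposition 2.*

**Step 1: Constants.** By Proposition 1, fix a solution of (5) with value at least $v_S-\varepsilon/2$ in which all $\lambda_{ks}(u)$ are positive and rational. In particular, $\tau_{ks}>0$. Let $G^s\sim\mathcal N(0,\Sigma_s)$ be independent. For $s=(i,m)$ put

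$$\sigma_s=\langle A_m,\Sigma_s\rangle^{1/2},\qquad Y^s=A_m^{1/2}G^s/\sigma_s,\qquad Z^s=A_m^{1/2}Y^s,$$

with $Y^s=0$ if $\sigma_s=0$. Let $\beta_{ks}$ be the standard deviation of $Z^s_k$. Then

$$\mathbb E|Y^s|^2\le1,\qquad\sum_k\beta_{ks}\tau_{ks}\ge\mathbb E\langle Z^s,G^s\rangle=\sigma_s.\tag{10}$$

Put $\bar\beta=\max_{k,s}\beta_{ks}$ and $\bar q=\max_{k,u}|q_k(u)|$. Let $\eta\in(0,\frac12)$; it will be chosen in terms of these data and $\varepsilon$ only.

Let $L\ge1/\eta$ be a common denominator of all $\lambda_{ks}(u)$. Choose maps $u_{ks}:[L]\to\mathbb G$ that carry the uniform distribution to $\lambda_{ks}$. The vector $z_{ks}=(q_k(u_{ks}(l))-\mu_{ks})_{l\in[L]}$ is rational, sums to zero, and has norm $\sqrt L\,\tau_{ks}$. Choose a nonnegative rational multiple $h_{ks}$ of it such that

$$\beta'_{ks}:=|h_{ks}|/\sqrt{L-1}\ \in\ [(1-\eta)\beta_{ks},\ \beta_{ks}].$$

Then

$$\tfrac1L\langle z_{ks},h_{ks}\rangle=\sqrt{1-1/L}\ \beta'_{ks}\tau_{ks}\ge(1-\eta)^2\beta_{ks}\tau_{ks}.\tag{11}$$

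If $\varpi$ is a uniform random permutation of $[L]$, the vector $h_{ks}\circ\varpi$ has mean zero and covariance $\beta_{ks}'^2(\mathrm{Id}-\mathbf 1\mathbf 1^\top/L)$. Therefore

$$\operatorname{Var}\langle a,h_{ks}\circ\varpi\rangle=\beta_{ks}'^2|a|^2\quad\text{whenever }\textstyle\sum_la_l=0.\tag{12}$$

Let $\bar h\ge1$ bound the absolute values of all entries of all $h_{ks}$. Apply the Subspace Theorem with $\eta'=\eta/(\bar h\sqrt{NL})$.

**Step 2: The new instance.** Let $\Omega$ be the set of families $\omega=(\omega_{sj})$ of permutations of $[L]$, indexed by scenarios $s$ and by $j\in[n_0]$. Its size does not depend on the formula. As in Latin hypercube sampling (McKay et al. 1979), the permutations will make the marginals exact.

Make one copy of coordinate $k$ for each $(v,\omega)\in V\times\Omega$. Write a vector in the new space as $\zeta=(\zeta_k(v,\omega))$, and put $\bar\zeta_k=\mathbb E_v\mathbb E_\omega\zeta_k(v,\omega)$.

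Consider arrays $a=(a_{vj})_{v\in V,\,j\in[n_0]}$ with entries $a_{vj}\in\mathbb R^L$, and give them the Hilbert norm $\|a\|^2=\mathbb E_v\sum_j|a_{vj}|^2$. Such an array has $L$ slices in $(\mathbb R^{n_0})^V$. Let $\mathcal P$ project each slice orthogonally onto $H$. Define

$$(\mathcal L_s\zeta)_{vj}=\sum_k\mathbb E_\omega\big[\zeta_k(v,\omega)\,h_{ks}\circ\omega_{sj}\big],\qquad \Psi'_m(\zeta)=\Psi_m(\bar\zeta)+\sum_{i=1}^N\|\mathcal P\mathcal L_{(i,m)}\zeta\|^2.$$

The new cost is $\Psi'=\max_m\Psi'_m$. Its pieces are nonnegative quadratics with rational coefficients, and they are computable in polynomial time.

**Step 3: Satisfiable formulas.** Let $\ell$ be as in (i). Draw $s=(i,m)$ with probability $w_s$, and independently draw $l$ uniformly from $[L]$. Set $I=i$ and

$$U'_k(v,\omega)=u_{ks}\big(\omega_{s,\ell(v)}(l)\big).$$

Given $s$, every copy of coordinate $k$ has law $\lambda_{ks}$. Hence $(I,U')$ is feasible by (3).

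Fix $(s,l)$, and let $\zeta_k(v,\omega)=q_k(U'_k(v,\omega))$. As $\omega$ ranges over $\Omega$, the index $\omega_{s,\ell(v)}(l)$ is uniform, so $\bar\zeta=\mu_s$. Let $a^*_{vj}$ be the $l$-th basis vector of $\mathbb R^L$ if $j=\ell(v)$, and zero otherwise. Then $\mathcal Pa^*=a^*$ and $\|a^*\|=1$. By (10) and (11),

$$\|\mathcal P\mathcal L_s\zeta\|\ge\langle a^*,\mathcal L_s\zeta\rangle=\sum_k\tfrac1L\langle z_{ks},h_{ks}\rangle\ge(1-\eta)^2\sigma_s.$$

Consequently

$$v'_P\ge\sum_sw_s\big[\Psi_m(\mu_s)+(1-\eta)^4\sigma_s^2\big],$$

which is at least $v_S-\varepsilon$ for small $\eta$.

**Step 4: Unsatisfiable formulas.** Let $(I,U')$ be any feasible pair of the new instance. We construct a feasible pair of the original instance with almost the same value.

Condition on $(I,U')$, which takes finitely many values. Let $\zeta$ be the corresponding data vector, and choose $m$ with $\Psi'(\zeta)=\Psi'_m(\zeta)$. In this step, $s$ ranges over $(1,m),\dots,(N,m)$. Put

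$$a^s=\mathcal P\mathcal L_s\zeta,\qquad Q=\sum_s\|a^s\|^2,\qquad R_s(v)=\Big(\sum_j|a^s_{vj}|^2\Big)^{1/2},$$

$$y_k(v,\omega)=\sum_{s,j}\langle a^s_{vj},h_{ks}\circ\omega_{sj}\rangle .$$

Since $\mathcal P$ is an orthogonal projection,

$$Q=\sum_s\langle a^s,\mathcal L_s\zeta\rangle=\sum_k\mathbb E_v\mathbb E_\omega[\zeta_k\,y_k].\tag{13}$$

The slices of $\mathcal L_s\zeta$ sum to zero, and $\mathcal P$ acts on each slice by the same linear map. Hence each $a^s_{vj}$ sums to zero. By (12), for fixed $v$ the variable $y_k(v,\cdot)$ is a sum of independent centered terms with total variance $\sum_s\beta_{ks}'^2R_s(v)^2$. In particular, (13) gives $Q\le K\bar q\bar\beta\sqrt Q$, so

$$\sqrt Q\le K\bar q\bar\beta.\tag{14}$$

Each term of $y_k(v,\cdot)$ is bounded in absolute value by

$$b(v)=\bar h\sum_{s,l}\max_j|a^s_{vj}(l)|.$$

Apply (ii) to each of the $NL$ slices, and then the Cauchy–Schwarz inequality. This gives $\mathbb E_vb(v)\le\bar h\eta'\sqrt{NLQ}=\eta\sqrt Q$.

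Now draw $v$ uniformly, independently of the $Y^s$, and set

$$Y=\sum_sR_s(v)Y^s,\qquad Z=A_m^{1/2}Y.$$

Then $\mathbb EZ=0$, and $\mathbb E|Y|^2\le Q$ by (10). Given $v$, the variable $Z_k$ is normal with variance $\sum_s\beta_{ks}^2R_s(v)^2$. By the Mean Central Limit Theorem and the choice of $\beta'_{ks}$, its 1-Wasserstein distance from $y_k(v,\cdot)$ is at most

$$b(v)+\eta\bar\beta\Big(\sum_sR_s(v)^2\Big)^{1/2}.$$

Separately for each $k$, we can therefore draw $\omega^k$ conditionally on $(v,Z_k)$ in such a way that $(v,\omega^k)$ is uniform on $V\times\Omega$ and

$$\mathbb E|y_k(v,\omega^k)-Z_k|\le\eta(1+\bar\beta)\sqrt Q.\tag{15}$$

Set $U_k=U'_k(v,\omega^k)$ and $\xi=q(U)$. Then $\mathbb E\xi=\bar\zeta$. By (13), (14) and (15),

$$\mathbb E\langle\xi,Z\rangle\ge Q-C\eta,\qquad C:=K^2\bar q^2\bar\beta(1+\bar\beta).$$

The inequality $|x|^2\ge2\langle x,Y\rangle-|Y|^2$ now yields

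$$\begin{aligned}\mathbb E\Psi_m(\xi)&=\Psi_m(\bar\zeta)+\mathbb E|A_m^{1/2}(\xi-\bar\zeta)|^2\\&\ge\Psi_m(\bar\zeta)+2\mathbb E\langle\xi,Z\rangle-\mathbb E|Y|^2\ \ge\ \Psi'(\zeta)-2C\eta.\end{aligned}$$

Finally, remove the conditioning. Given $(I,U')$, the variable $U_k$ is the value of a uniformly chosen copy of coordinate $k$. Thus the law of $(I,U_k)$ is the average of the laws of $(I,U'_k(v,\omega))$ over all copies. It follows that $U_k$ is uniform, and that $(I,U)$ has exactly the transport cost of $(I,U')$. So $(I,U)$ is feasible, and $v'_P\le v_P+2C\eta$. The constant $C$ does not depend on $\eta$, which completes the proof. $\square$

*Proof of Theorem 1.* We have $v_P\le v_S\le\alpha v_P$, where (9) covers the case $v_P=0$. Proposition 1 therefore gives every ratio $\alpha'>\alpha$.

If $\alpha'<\alpha$, choose an instance and $\varepsilon>0$ with $v_S-\varepsilon>\alpha'(v_P+\varepsilon)$. By Proposition 2, an algorithm with ratio $\alpha'$ decides satisfiability.

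The reduction preserves $M$, and the instances of Section 3.2 have $M=1$. This also proves the last assertion of Theorem 2. $\square$

## 4. Applications

We give two consequences for the use of model (1).

### 4.1. Robust tracking and regression decisions

Consider costs of the form

$$\Psi(x,\xi)=\max_{m\in[M]}|B_m(x)\xi+b_m(x)|^2,$$

where $B_m$ and $b_m$ are affine in $x$. Let $v_P(x)$ and $v_S(x)$ be the values of (2) and (5). The feasible set of (5) does not depend on $x$, and its objective is convex in $x$. Hence $v_S$ is convex. A minimizer $\hat x$ of $v_S$ over $X$ satisfies

$$v_P(\hat x)\le v_S(\hat x)\le\alpha\inf_{x\in X}v_P(x).$$

One might expect choosing a decision to be easier than evaluating it. For the costs of Section 2.1, the threshold is the same.

**Corollary 1.** *Fix $N,\rho,p$ and $\alpha'<\alpha$. Unless* P = NP, *no polynomial-time algorithm always finds a decision within a factor $\alpha'$ of optimal in (1), even when $X=\{1,2\}$ and both costs are as in Section 2.1.*

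*Proof of Corollary 1.* Apply the reduction from the proof of Theorem 1 to two formulas. Let $T_1$ and $T_2$ be the two sets that index the copies. Make one copy of each original coordinate for each element of $T_1\times T_2$. Let decision $x$ pay the $x$-th cost, evaluated at the average of the data vector over the other factor.

The worst-case value of decision $x$ equals that of the $x$-th instance. Replicating a feasible pair gives one inequality. Convexity and the choice of a uniformly random slice give the other.

If exactly one formula is satisfiable, the algorithm must choose the other one. So the formula it rejects is satisfiable whenever either formula is. A polynomial-time selector with this property implies P = NP (Selman 1979). $\square$

### 4.2. The computational price of known marginals

**Corollary 2.** *Fix $\rho$ and $p$, and let $N$ be part of the input. If the marginal constraints are removed from (2), keeping the support $\mathbb G^K$, then the problem has a polynomial-time algorithm with constant ratio. With the marginal constraints it has none, unless* P = NP.

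*Proof of Corollary 2.* Remove the marginal equations from (3). Any point can now receive mass $\min\{1,\rho^p\}$ by mixing it with $\mathcal C^0$. So Lemma 3 holds with $n=2+\rho^{-p}$. The proofs of Proposition 1 and (9) are otherwise unchanged. The second assertion follows from Theorem 1 and Lemma 4. $\square$

## 5. Concluding remarks

For maxima of nonnegative convex quadratics, the data-driven model of Gao and Kleywegt has an exact approximation threshold, and it is the gap of one semidefinite program. For the $\ell_1$ rank metric used in their experiments, the threshold is asymptotically $\frac12\ln(N+1/\rho)$.

The results have three limits. The hard instances have dimension far larger than $N$. We do not treat continuous marginals or an independent nominal copula. For $p>1$ and radii with $\rho^p$ much smaller than $1/N$, Theorem 2 gives the order of the threshold but not its leading constant.

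## Appendix. Technical Proofs.

*Proof of Proposition 1.* Given a feasible pair, let $s$ consist of $I$ and the first active piece at $q(U)$. The probabilities of the scenarios, the conditional marginals and the conditional covariances are feasible for (5). By (4) their value is $\mathbb E\Psi(q(U))$. Hence $v_P\le v_S$.

Use as variables $w_s$, the products $w_s\lambda_{ks}(u)$, and the matrices

$$X_s=w_s\begin{pmatrix}1&\mu_s^\top\\ \mu_s&\Sigma_s+\mu_s\mu_s^\top\end{pmatrix}.$$

The constraints (3) are linear in these variables. The first row and the diagonal of $X_s$ are linear functions of the scalar variables, and the objective is linear in $X_s$. If $w_s>0$, then $X_s\succeq0$ is equivalent to $\Sigma_s\succeq0$. If $w_s=0$, it forces $X_s=0$. This is the required semidefinite program, and its feasible set is explicitly bounded.

To obtain a strictly feasible point, draw $I$ and $m$ independently and uniformly. With probability $\frac12\min\{1,\rho^p\}$, draw $U$ uniformly from $\mathbb G^K$; otherwise set $U=\hat u^I$. All scalar variables are then positive, and the budget is slack. Every $X_s$ is positive definite because no $q_k$ is constant. This point is rational and has polynomial encoding length.

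The ellipsoid method, applied in the affine space of the equality constraints, therefore attains any additive accuracy in time polynomial in the input size and the logarithm of the inverse accuracy (Grötschel et al. 1993). Unless all pieces vanish identically, the objective at the strictly feasible point is a positive rational of polynomial encoding length. This converts additive accuracy into relative accuracy. Finally, strictly feasible rational points are dense in the feasible set, which gives the last assertion. $\square$

*Proof of Lemma 1.* Let $\mathcal E$ be a standard exponential variable independent of $g$. Put $R_0=(2\mathcal E)^{-1/2}$ and $Y_0=R_0g$. This is the scaled Student variable of Example 2; see Jones (2002) for its closed forms. For $y>0$,

$$\mathbb P(|Y_0|\le y)=\mathbb E\,e^{-g^2/(2y^2)}=\frac y{\sqrt{1+y^2}}.$$

Its quantile function is therefore $(2u-1)/(2\sqrt{u(1-u)})=-f'(u)$.

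Let $\varepsilon=\delta/8\le1/16$ and $r=(2\varepsilon)^{-1/2}=2/\sqrt\delta$. Define $R=R_0$ on $\{\mathcal E\ge\varepsilon\}$ and $R=2.2\,r$ otherwise. Then

$$\mathbb ER^2\le\frac12\int_\varepsilon^\infty\frac{e^{-x}}x\,dx+4.84\,r^2\varepsilon\le\frac12\ln\frac8\delta+\frac1{2e}+2.42\le\Lambda .$$

By symmetry, it suffices to consider $u\in[\frac12,1-\delta]$. Put $y=-f'(u)\in[0,r/4]$ and $\mathcal A=\{Y_0>y\}$. Then $\mathbb P(\mathcal A)=1-u$ and $\mathbb E[Y_0\mathbb 1_{\mathcal A}]=f(u)$. An upper tail maximizes the restricted expectation among events of a given probability, so $\kappa_R(u)\ge\mathbb E[Y\mathbb 1_{\mathcal A}]$. With $\varphi$ the standard normal density,

$$\mathbb E[(Y-Y_0)\mathbb 1_{\mathcal A}]=\mathbb E\big[(2.2\,r-R_0)\,\varphi(y/R_0)\,\mathbb 1\{\mathcal E<\varepsilon\}\big].$$

On $\{\mathcal E<\varepsilon\}$ we have $y/R_0\le\frac14$, and so $\frac{31}{32}\varphi(0)\le\varphi(y/R_0)\le\varphi(0)$. Also

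$$\mathbb P(\mathcal E<\varepsilon)\ge\tfrac{31}{32}\varepsilon,\qquad \mathbb E[R_0\mathbb 1\{\mathcal E<\varepsilon\}]\le\sqrt{2\varepsilon}=2\varepsilon r.$$

Hence $\mathbb E[(Y-Y_0)\mathbb 1_{\mathcal A}]\ge\varphi(0)\,\varepsilon r\,\big[2.2\,(31/32)^2-2\big]>0$. $\square$

*Proof of Lemma 3.* Fix $u^*\in\mathbb G^K$ and put $\theta=1/(2n)$, so that $\theta N\le1$ and $2\theta\le\rho^p$. Draw $I$ uniformly. With probability $\theta$, independently of $I$, set $U=u^*$. Otherwise start from $U=\hat u^I$. In that case, replace each coordinate that equals $u^*_k$, with probability $\theta(N-1)/(1-\theta)\le1$, by a uniform choice among the other $N-1$ ranks.

Then

$$\mathbb P(U_k=u^*_k)=\theta+\frac{1-\theta-\theta(N-1)}N=\frac1N,$$

and the other ranks are equally likely. Moreover, $\mathbb P(U_k\ne\hat u^I_k)\le2\theta$, and each move costs at most one. So $(I,U)$ is feasible. Since $\Psi\ge0$, we get $v_P\ge\theta\,\Psi(q(u^*))$. $\square$

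## Endnotes

1. Ties are allowed, with ranks assigned in any fixed order. The lower bounds persist without ties: under a small perturbation of $q$, both $v_P$ and the value of the exhibited solutions of (5) change continuously.

2. The factor $1/K$ rescales the radius. Radius $\rho$ here corresponds to radius $K^{1/p}\rho$ for the unnormalized $\ell_p$ metric.

3. The costs in Section 3.2 have irrational coefficients. Since $v_P$ and $v_S$ are continuous in the coefficients, rational approximations give the same bounds on $\alpha$.

4. This is the reduction in Section 3 of Briët et al. (2017), with Lemmas 3.2 and 3.3 in the arXiv numbering, applied over the reals to the identity map from $\ell_2^{n_0}$ to $\ell_\infty^{n_0}$. Their hypotheses hold with an arbitrarily small soundness constant, because basis vectors have norm one and $\|a\|_\infty\le\|a\|_4\le\|a\|_2$.
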